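\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ok}{\hfill$\Box$}
\newcommand{\ask}{\textsc{Ask}}
\newcommand{\tell}{\textsc{Tell}}
\newcommand{\qe}{\textsc{Qe}}
\newcommand{\expl}{\textsc{Explore}}
\newcommand{\route}{\textsc{Route}}
\newcommand{\cut}{\textsc{Cut}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stateless Query Evaluation in P2P Systems of Taxonomy-based Sources:
Header Length versus Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meghini, Tzitzikas and Analyti evaluate queries over a network of taxonomies by
a stateless protocol: requests travel along subsumption relationships, each
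request is handled in isolation, and each receives a single reply. Their
protocol may send exponentially many messages. We determine how far any protocol
of this kind can improve on it, when replies and local computation are
unrestricted. If the network has $n$ terms and a request carries a header of $w$
words, $5\le w\le n$, the optimal worst-case number of messages is
$n^{\Theta(\log n/\log w)}$. The exponent is $(\frac12+o(1))\log n/\log w$ when
$w\to\infty$ and $w=n^{o(1)}$. Hence five words suffice for quasi-polynomial
cost, and polynomial cost requires headers of length $n^{\Omega(1)}$. We also
find a jump at linear length: with terms numbered from $0$ to $n-1$, headers of
$n$ bits allow $O(n)$ messages, while headers of $\delta n$ bits, for a small
constant $\delta$, force $\Omega(n^{3/2}/\sqrt{\log n})$. The lower bounds hold
for randomized protocols, on acyclic term-to-term taxonomies with one object.
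The upper bounds are deterministic, allow cycles and conjunctions, and let
replies carry subsumption relationships.
\end{abstract}

\section{Introduction}

Suppose that $n$ terms are spread over independent peers. The owner of a term
stores some objects under it, and knows the relationships that lead into it,
such as $\mathtt{Sonnet}_2\preceq\mathtt{Poem}_1$ or
$\mathtt{Text}_3\wedge\mathtt{Rhymed}_3\preceq\mathtt{Poem}_1$. No peer knows
the whole network. To find all poems, the first peer asks the second and the
third, which may have to ask others in turn.

Meghini, Tzitzikas and Analyti~\cite{mta} organize this recursion with two kinds
of messages. An \ask{} opens the evaluation of a term and a single \tell{}
closes it. Unless caches are added, nothing is kept afterwards. All that an
evaluation learns about the work done before it comes in a field of its \ask{},
which we call the \emph{header}. In~\cite{mta} the header is the set of terms on
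the path from the query, and the number of messages may be exponential in $n$.

We ask how much of this cost is forced by the architecture. We keep its three
rules: an \ask{} follows a relationship, it is handled in isolation from other
requests, and its sender adds nothing to it afterwards. We limit the length of
the header, and leave everything else free. With a \emph{word} standing for
$\lceil\log n\rceil$ bits, the length of a term name, the results are these:
\begin{itemize}
\item with headers of $w$ words, $5\le w\le n$, every such protocol sends
  $n^{\Omega(\log n/\log w)}$ messages on some network. This holds with
  randomization and unbounded replies, for one object and without cycles or
  conjunctions;
\item a deterministic protocol, whose replies disclose relationships as well as
  objects, sends $n^{O(\log n/\log w)}$ messages on every network. The two
  exponents have the same leading constant, $1/2$, when $w\to\infty$ and
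  $w=n^{o(1)}$;
\item a header of $n$ bits allows a linear number of messages, by a classical
  traversal, but shortening it by a sufficiently large constant factor forces
  $\Omega(n^{3/2}/\sqrt{\log n})$ messages;
\item the first lower bound extends, with a smaller constant in the exponent, to
  taxonomies with at most two relationships per term. With headers of
  $n^{o(1)}$ bits, the cost also stays superpolynomial if initially empty caches
  may hold $n^{o(1)}$ entries in all.
\end{itemize}

Section~\ref{sec:bg} recalls the setting, and Section~\ref{sec:model} defines
the protocols and states the trade-off. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove its two sides. Section~\ref{sec:opt} treats long
headers, caches, sparse taxonomies and short replies. Earlier work is discussed
in Section~\ref{sec:rw}, and Section~\ref{sec:conc} lists what remains open.
Logarithms are in base 2.

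\section{Background}
\label{sec:bg}

We use the simplified sources of~\cite{mta}. A network has finite sets of terms
and objects, an \emph{interpretation} $I$ giving a set of objects to each term,
and relationships $u_1\wedge\dots\wedge u_k\preceq v$. Such a relationship is a
\emph{hyperedge} with \emph{head} $v$ and \emph{tail} $\{u_1,\dots,u_k\}$. The
answers $\ans(v)$ are the least sets such that $I(v)\subseteq\ans(v)$ for every
term and $\bigcap_i\ans(u_i)\subseteq\ans(v)$ for every hyperedge. A
negation-free DNF query can be represented by one more term, so we consider term
queries only.

The procedure \qe{} of~\cite{mta} evaluates a term $v$, given the set $A$ of
terms on the current path. It recursively evaluates the tail of each hyperedge
into $v$ that avoids $A$, and combines the results with $I(v)$. In the
distributed version, each recursive call is an \ask{} carrying $A$.

Its authors point out that the calls can be exponentially many. For a small
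example, take $v_{i+1}\preceq a_i\preceq v_i$ and
$v_{i+1}\preceq b_i\preceq v_i$ for $0\le i<k$. The query $v_0$ causes $2^k$
evaluations of $v_k$. Here a better header would help: after hearing from $a_i$,
the owner of $v_i$ could advise $b_i$ to skip $v_{i+1}$. A lower bound has to
defeat every form of such advice.

\section{Stateless protocols}
\label{sec:model}

\subsection{The model}

Terms have distinct \emph{names} in $\{0,\dots,n-1\}$, and a word has
$\nu=\lceil\log n\rceil$ bits. The number $n$ and the set of objects are known
to all peers.

\begin{definition}[Record, successor]\rm
The \emph{record} of a term $v$ consists of its name, the set $I(v)$, and the
set of hyperedges with head $v$, written with names. A term $u$ in the tail of
such a hyperedge is a \emph{successor} of $v$, and we draw an arc $v\to u$. \ok
\end{definition}

Paths and distances refer to these arcs. The records of the terms reachable from
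$v$ determine $\ans(v)$.

\begin{definition}[Stateless protocol]\label{def:prot}\rm
An \ask{} to a term $v$ carries a header $h\in\{0,1\}^b$ and opens a \emph{call}
at $v$. The call initially knows only $h$ and the record of $v$. At each step it
does one of the following:
\begin{itemize}
\item it sends an \ask{}, with a header of its choice, to a successor of $v$,
  and waits for the \tell{};
\item it sends its own \tell{}, of any length and content, and ends.
\end{itemize}
Its choices are arbitrary functions of $h$, the record, the replies it has
received, its private coins, and a random string shared by all calls. A query
$r$ starts with an \ask{} to $r$ with a fixed header. The protocol is
\emph{correct} if the \tell{} of this call is $\ans(r)$ with probability at
least $2/3$. \ok
\end{definition}

A call has unlimited memory while it is open, and may ask the same successor
many times. Return addresses and query identifiers serve only to deliver the
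\tell{}; a protocol that computes with them must count them in the header. The
protocol of~\cite{mta} sends several requests without waiting. For such
protocols, completing one request before delivering the next is a legal
schedule, so our lower bounds apply to them too.

A \emph{run} is the sequence, possibly infinite, of a call and all its
descendants, in the order in which they are opened. We may assume that its
$i$-th call takes its private coins from the $i$-th of a sequence of independent
random strings.

\begin{definition}[Cost]\rm
The \emph{cost} of a query is the length of its run, that is, half the number of
messages. $M(n,b)$ is the infimum, over correct protocols with $b$-bit headers,
of the worst-case expected cost on networks with at most $n$ terms. \ok
\end{definition}

\begin{definition}[Plain network]\rm
A network is \emph{plain} if it is acyclic, every tail is a single term, every
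peer owns one term, and there is one object. \ok
\end{definition}

\subsection{The trade-off}

The following is our main result.

\begin{proposition}\label{prop:main}
There are constants $C$ and $w_0$ with the following property. Let
$w_0\le w\le n$, $L=\log n/\log w$ and $\varepsilon=C\log\log w/\log w$. Then
\[
n^{(1-\varepsilon)(L+1)/2}\;\le\;M(n,w\nu)\;\le\;n^{(1+\varepsilon)(L+6)/2}.
\]
Moreover, $M(n,w\nu)=n^{\Theta(L)}$ uniformly for $5\le w\le n$, as
$n\to\infty$. The lower bounds hold even if only plain networks are considered.
The upper bounds are achieved by deterministic protocols.
\end{proposition}

In particular, the cost is polynomial if and only if $w=n^{\Omega(1)}$. For
$w=n^\beta$ with fixed $0<\beta\le1$, the degree of the polynomial lies between
$\frac1{2\beta}+\frac12-o(1)$ and $\frac1{2\beta}+3+o(1)$.

Two elementary facts will be used more than once.

\begin{lemma}\label{lem:visit}
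Let a protocol be correct on plain networks. In a plain network with empty
interpretation, each term reachable from the query is called with probability at
least $1/3$. Hence the expected cost is at least $n/3$ on some plain network.
\end{lemma}

\pf Storing the object under a reachable term $u$ changes the answer. Run the
protocol on both networks with the same random strings. Both outputs are
correct, and therefore different, with probability at least $1/3$. They can
differ only if $u$ is called. For the last claim, take a star. \ok

\medskip
The second fact is an identity. If $\lambda\ge0$ has fractional part $\theta$,
then
\begin{equation}\label{eq:sum}
\sum_{j=0}^{\lfloor\lambda\rfloor}(\lambda-j)
=\frac{\lambda(\lambda+1)}2+\frac{\theta(1-\theta)}2,
\end{equation}
and the last summand lies between $0$ and $1/8$.

\section{The lower bound}
\label{sec:lower}

The hard networks consist of long paths with many forks. At a fork, the
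continuation of the path looks exactly like a number of dead ends, and can be
told from them only by walking to their far end. Each of these walks is a
smaller instance of the same problem. The dead ends are shared by many paths,
which keeps the network small. Some calls will soon know them all, but a header
is too short to pass this knowledge down, so it has to be acquired again and
again.

\subsection{The networks}

Fix integers $t\ge2$, $g\ge3$, $J\ge1$ and positive integers $k_1,\dots,k_J,K$.
We define \emph{tracks} and \emph{pools} together. A track of level $0$ is one
term, which is both its \emph{entry} and its \emph{exit}. For $j=1,\dots,J$:
\begin{itemize}
\item For $1\le i<t$, the pool $P_{j,i}$ consists of $gk_j-1$ new tracks of
  level $j-1$, whose exits have no successors. Each pool is built only once.
\item A track $X$ of level $j$ consists of $t$ new tracks $X_0,\dots,X_{t-1}$ of
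  level $j-1$. Its entry is that of $X_0$, and its exit is that of $X_{t-1}$.
  For $1\le i<t$, the \emph{options of stage $i$} are $X_i$ and the tracks of
  $P_{j,i}$. The exit of $X_{i-1}$ has an arc to the entry of every option of
  stage $i$.
\end{itemize}
The pools are not part of $X$, so $X$ has $t^j$ terms. For instance, a track of
level 1 is a path of $t$ terms, each of which, except the last, also points to
$gk_1-1$ terms without successors.

The network consists of all pools, $K$ new \emph{top} tracks of level $J$ whose
exits have no successors, and the query term $r$, with an arc to the entry of
each top track. An arc $v\to u$ stands for $u\preceq v$, and the interpretation
is empty. Every arc leaves $r$, advances along a maximal track, or passes to a
maximal track of lower level. So, with one peer per term and one object, the
network is plain.

Let $Q_j$ be the set of terms in the pools $P_{j',i}$ with $j'\le j$, so that
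$Q_0=\emptyset$. Every track $Y$ of level $j$, maximal or not, has the following
properties.
\begin{enumerate}
\item[(a)] $Y$ is disjoint from $Q_j$, and no arc leaves $Q_j$.
\item[(b)] Every arc from a term of $Y$ other than its exit ends in $Y\cup Q_j$.
\item[(c)] $Y$ is a path from its entry to its exit, and arcs from outside enter
  it only at its entry.
\end{enumerate}
A \emph{naming} is an injection of the terms into $\{0,\dots,n-1\}$. We will
choose it uniformly at random; the graph itself is fixed.

\subsection{Crossing a track}

For a track $Y$ and a header $h$, let $R(Y,h)$ be the run of a call at the entry
of $Y$ with header $h$, stopped as soon as a call at the exit of $Y$ is opened.
That last call is counted in the length $|R(Y,h)|$. If it occurs, the run
\emph{crosses} $Y$.

\begin{definition}[Hard track]\rm
Fix the naming and the shared string. A track $Y$ is \emph{$T$-hard} if
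\[
\Ex\,|R(Y,h)|\;\ge\;T\cdot\Pr[R(Y,h)\text{ crosses }Y]
\qquad\text{for every header }h,
\]
where the expectation and probability are over the private coins. \ok
\end{definition}

Tracks of level 0 are 1-hard. The definition quantifies over all headers, so it
covers any advice that earlier calls may compute. Our first lemma shows that the
costs of hard tracks add up, although the tracks share their pools.

\begin{lemma}\label{lem:add}
Fix the naming and the shared string, and let $\mathcal Y$ be a family of
disjoint $T$-hard tracks of the same level $j$. Consider a run that starts
outside these tracks, and is either not stopped, or stopped at the first call to
the exit of a specified member of $\mathcal Y$. Let $N$ be the number of members
whose exit is called. Then the expected length of the run is at least
$T\cdot\Ex N$.
\end{lemma}

\pf An \emph{attempt} on $Y\in\mathcal Y$ is a call at the entry of $Y$ that is
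not preceded by a call at the exit of $Y$. Its \emph{segment} is its own run,
stopped at the first call to that exit. The attempt \emph{succeeds} if the
segment crosses $Y$.

By (a) and (b), the segment stays in $Y\cup Q_j$, which meets no other member of
$\mathcal Y$. By acyclicity, only its first call is at the entry of $Y$. So a
segment contains no other attempt. Since segments are intervals of the run, they
are disjoint. A segment can contain the exit of a member only as its last call,
so the stopping rule never cuts a segment short.

Condition on the history up to the opening of the $m$-th call, and suppose that
this call is an attempt on $Y$ with header $h$. Since the protocol is stateless,
the segment is distributed as $R(Y,h)$. Its expected length is therefore at
least $T$ times its probability of success. Summing over $m$, the expected
length of the run is at least $T$ times the expected number of successful
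attempts. Finally, by (c), the first call at the exit of $Y$ is, or descends
from, a call at its entry, and that call is a successful attempt. So there are
at least $N$ successful attempts. \ok

\medskip
The second lemma shows that crossing a track requires reaching the exits of many
options. Put $q_j=(t-1)k_j$.

\begin{lemma}\label{lem:guess}
Fix the shared string, a track $X$ of level $j\ge1$ and a header $h$. Let $N$ be
the number of options, over all stages of $X$, whose exit is called in $R(X,h)$.
With probability at least $1-q_j(e/g)^{t-1}$ over the naming,
\begin{equation}\label{eq:good}
\Ex N\;\ge\;q_j\cdot\Pr[R(X,h)\text{ crosses }X],
\end{equation}
where the expectation and probability in (\ref{eq:good}) are over the private
coins.
\end{lemma}

\pf Write the options of stage $i$ as $Y_{i,1}=X_i,Y_{i,2},\dots,Y_{i,gk_j}$.
Generate the naming in two steps. First draw a uniform naming $\mu$. Then, for
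each stage $i$, draw $\pi_i\in\{1,\dots,gk_j\}$ uniformly and independently, and
exchange the names of $X_i$ and $Y_{i,\pi_i}$ position by position. The result
is again uniform. Fix $\mu$, and let $z_{i,a}$ be the name that $\mu$ gives to
the exit of $Y_{i,a}$.

The run starts at a name that does not depend on $\pi$, and stays in
$X\cup Q_j$. In this set, the only term that points into an option of stage $i$
from outside is the exit of $X_{i-1}$, and it points to all their entries. Also,
the options of a stage have the same arcs into $Q_{j-1}$, position by position.
So the record that the run finds under a name does not depend on $\pi$, unless
the name is some $z_{i,a}$.

We refer to the first call to $z_{i,a}$ as a \emph{probe} of stage $i$. It is
\emph{positive} if $a=\pi_i$, and negative otherwise. There are three cases:
\begin{itemize}
\item a negative probe finds a term without successors;
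\item a positive probe with $i<t-1$ finds a term whose successors are the
  entries of stage $i+1$, and the set of their names does not depend on $\pi$;
\item a positive probe with $i=t-1$ stops the run.
\end{itemize}
Thus, for fixed coins, the run is determined by the outcomes of its probes, and
$N$ is their number. In particular, whether $N\ge1$ does not depend on $\pi$.
Let $p=\Pr[N\ge1]$.

Say that the run is \emph{lucky} if it crosses $X$ with $N\le q_j$. By (c), a
lucky run has a positive probe in every stage. Let $a_i$ be the rank of this
probe among the probes of stage $i$. Then $a_i\ge1$ and $\sum_ia_i\le q_j$. For
fixed coins, the vector $(a_1,\dots,a_{t-1})$ determines $\pi$: replay the run,
declaring positive exactly the $a_i$-th probe of each stage $i$. So the fraction
of vectors $\pi$ that make the run lucky is at most
\[
\binom{q_j}{t-1}(gk_j)^{-(t-1)}\;\le\;
\left(\frac{e\,q_j}{(t-1)gk_j}\right)^{t-1}=(e/g)^{t-1}.
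\]
It is zero for coins that lead to no probe. Hence the average of
$\Pr[\text{lucky}]$ over $\pi$ is at most $p\,(e/g)^{t-1}$. By Markov's
inequality, $\Pr[\text{lucky}]\le p/q_j$ for all but a fraction
$q_j(e/g)^{t-1}$ of the vectors $\pi$; if $p=0$, this holds for all of them.
Whenever it holds,
\[
q_j\Pr[\text{crossing}]\le q_j\Pr[\text{lucky}]+q_j\Pr[N>q_j]
\le\Pr[N\ge1]+q_j\Pr[N\ge q_j+1]\le\Ex N.
\]
This is (\ref{eq:good}). \ok

\subsection{The number of messages}

\begin{proposition}\label{prop:lower}
Let $t\ge2$, $g\ge3$ and $J\ge1$ be integers such that
\[
(J+1)\,g\,t^J\le n\qquad\text{and}\qquad(g/e)^{t-1}\ge6n^22^b.
\]
Every protocol with $b$-bit headers that is correct on plain networks has, on
one of them, expected cost at least
\[
\frac16\prod_{j=0}^{J}\frac{n}{4(J+1)\,g\,t^j}.
\]
\end{proposition}

\pf Take $k_j=\lfloor n/((J+1)gt^j)\rfloor$ and $K=\lfloor n/((J+1)t^J)\rfloor$,
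which are positive. For each $j$, the pools $P_{j,i}$ together have
$(t-1)(gk_j-1)t^{j-1}\le n/(J+1)-1$ terms. The top tracks have at most $n/(J+1)$
terms. With $r$, there are at most $n$.

Call a pair of a naming and a shared string \emph{good} if (\ref{eq:good}) holds
for all tracks of positive level and all headers. There are at most
$n/t+n/t^2+\dots\le n$ such tracks and $2^b$ headers, and $q_j\le n$. By
Lemma~\ref{lem:guess}, a random pair is good with probability at least $5/6$.

For a good pair, every track of level $j$ is $T_j$-hard, where
$T_j=q_1\cdots q_j$ and $T_0=1$. Indeed, assume this for level $j-1$, and let
$X$ have level $j$. Lemma~\ref{lem:add}, applied to the options of $X$, and then
(\ref{eq:good}) give
\[
\Ex\,|R(X,h)|\ge T_{j-1}\,\Ex N\ge T_j\Pr[R(X,h)\text{ crosses }X].
\]

Now let $N^*$ be the number of top tracks whose exit is called in the evaluation
of $r$. By Lemma~\ref{lem:visit}, its mean over all random choices is at least
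$K/3$. Pairs that are not good contribute at most $K/6$ to this mean. Apply
Lemma~\ref{lem:add} to the top tracks for each good pair. It follows that the
expected cost, averaged over namings, is at least $T_JK/6$, and some naming
attains the average. To conclude, note that $q_j\ge n/(4(J+1)gt^{j-1})$ and
$K\ge n/(2(J+1)t^J)$. \ok

\medskip\noindent
\emph{Proof of the lower bounds in Proposition~\ref{prop:main}.}
Let $x=\log n$, $y=\log w$ and $a=\lceil y\rceil$. Choose
\[
t=(w+3)a+1,\qquad g=3\cdot2^{\lceil\nu/a\rceil}.
\]
Then $(g/e)^{t-1}\ge2^{(w+3)\nu}\ge6n^22^{w\nu}$ for $n\ge6$. Put $\tau=\log t$
and $u=x-\log(4g(L+1))$. We have $y\le\tau\le y+O(\log y)$. Since $\log g=O(L)$
and $L=x/y\ge1$, we also have $u=x(1-O(1/y))$, which is positive if $w_0$ is
large.

Let $J=\lfloor u/\tau\rfloor$. Then $J\le L$ and $4(J+1)gt^J\le n$. Use
Proposition~\ref{prop:lower} if $J\ge1$, and Lemma~\ref{lem:visit} if $J=0$. In
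both cases, the logarithm of the worst-case expected cost is at least
\[
\sum_{j=0}^J(u-j\tau)-3\;\ge\;\frac u2\Big(\frac u\tau+1\Big)-3
\;\ge\;\Big(1-O\Big(\frac{\log y}{y}\Big)\Big)\frac{x(L+1)}2,
\]
where the first step is (\ref{eq:sum}). Choose $w_0$ so large that
$\varepsilon\le1/2$ for $w\ge w_0$. The bound $n^{\Omega(L)}$ for $w<w_0$ then
follows by padding the headers to $w_0$ words. \ok

\section{A matching protocol}
\label{sec:upper}

We now allow arbitrary networks. The protocol brings the records of all
reachable terms to the querying peer, which computes the answer. The difficulty
is that a header cannot spell out the path to a distant term. It will hold a few
stops instead, and the calls on the way will rediscover the paths between them.

Fix integers $t\ge2$ and $c\ge1$, and let $J=\lceil\log_tn\rceil$, with $n\ge2$.
There are two mutually recursive procedures, both executed inside a call at some
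term $v$. The only step that sends an \ask{} is line 5 of \route.

\subsection{\expl}

$\expl(j)$ returns a set of records that includes those of all terms at distance
less than $t^j$ from $v$. These records give a shortest path to every term at
distance at most $t^j$. Let $V_i$ be the set of terms at distance exactly $i$
from $v$.

A \emph{stop} is a pair $(u,i)$ of a term and a \emph{level}. For a path $p$,
let $\cut(p,i)$ be the list of stops obtained by dividing $p$ into pieces of
length $t^i$, the last possibly shorter, and giving level $i$ to the end of each
piece.

\begin{tabbing}
xxx\=xxx\=xxx\=\kill
$\expl(j)$\\
1.\>\textbf{if} $j=0$ \textbf{then return} the record of $v$\\
2.\>$R\leftarrow\expl(j-1)$; \ $d\leftarrow t^{j-1}$; \ $H\leftarrow\lceil t^{j-1}/2\rceil$\\
3.\>\textbf{while} $d<t^j$ \textbf{do}\\
4.\>\>choose $i$ with $d-H<i\le d$ for which $|V_i|$ is least\\
5.\>\>\textbf{for each} $u\in V_i$, with a shortest path $p$ from $v$ to $u$, \textbf{do}\\
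6.\>\>\>$R\leftarrow R\cup\route(j-1,\cut(p,j-1))$\\
7.\>\>$d\leftarrow d+H$\\
8.\>\textbf{return} $R$
\end{tabbing}

\subsection{\route}

$\route(k,W)$ travels through the list of stops $W$, executes $\expl(k)$ at the
last one, and brings back the result. A call opened with header $(k,W)$ executes
$\route(k,W)$ and puts the result in its \tell.

\begin{tabbing}
xxx\=xxx\=xxx\=\kill
$\route(k,W)$\\
1.\>\textbf{while} $W$ begins with a stop at $v$ \textbf{do} delete that stop\\
2.\>\textbf{if} $W$ is empty \textbf{then return} $\expl(k)$\\
3.\>let $(u,i)$ be the first stop; use $\expl(i)$ to find a shortest path $p$ from $v$ to $u$\\
4.\>\textbf{if} $i>\max(0,k+1-c)$ \textbf{then} replace $(u,i)$ by $\cut(p,i-1)$ and \textbf{go to} 3\\
5.\>\ask{} the second term of $p$ with header $(k,W)$, and \textbf{return} the reply
\end{tabbing}

The query starts with the header made of $k=J$ and the empty list. This is the
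only call with $k=J$, and it replies with the answer computed from the records.
The headers sent during line 3 do not contain $W$, which stays in the memory of
the open call.

\subsection{Correctness and complexity}

\begin{proposition}\label{prop:upper}
The protocol is correct on every network, uses headers of $2ct+1$ words, and has
cost at most
\[
\big(8\,t\,n^{1/c}\big)^J\prod_{j=0}^{J-1}\frac n{t^j}.
\]
\end{proposition}

\pf We call one execution of line 6 of \expl{} a \emph{trip}.

\emph{Correctness.} We use induction on $j$; the case $j=0$ is clear. During a
trip, each stop $(u,i)$ is at distance at most $t^i$ from the preceding stop, or
from the current term if it is the first. Lines 1, 4 and 5 of \route{} preserve
this property. Since $i\le j-1$, line 3 finds a shortest path. Line 4 lowers the
level of the first stop, and line 5 lowers the distance to it. So the trip ends
at its destination.

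At line 3 of \expl, $R$ contains the records of all terms at distance less than
$d$. This holds initially. When it holds, $R$ determines $V_0,\dots,V_d$ and
shortest paths to their members, so lines 4 and 5 can be executed. A shortest
path to a term at distance at least $i$ passes through $V_i$. After the trips,
$R$ therefore covers all distances less than
$i+t^{j-1}\ge d-H+1+t^{j-1}\ge d+H$, and the invariant is restored. As
$t^J\ge n$, $\expl(J)$ collects all reachable records.

\emph{Headers.} Let $f=\max(0,j-c)$. In a trip of $\expl(j)$, the levels lie
between $f$ and $j-1$, and do not decrease along $W$. Stops of one level are
created at most $t$ at a time, and only when none of that level remains. So $W$
has at most $ct$ stops. Each takes two words, and $k$ takes one. An unused level
value serves as padding.

\emph{Cost.} Let $F_j$ be one plus the largest number of requests caused by
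$\expl(j)$, so that $F_0=1$ and the cost is at most $F_J$. The ranges examined
in line 4 of \expl{} are disjoint, so there are at most $n/H\le2n/t^{j-1}$
trips.

A trip creates at most $t^{j-i}$ stops of level $i$. A stop of level $i>f$
causes at most one execution of $\expl(i)$. A stop of level $f$ causes at most
$t^f$ moves, each consisting of $\expl(f)$ and one \ask. The trip ends with
$\expl(j-1)$. Hence
\begin{equation}\label{eq:rec}
F_j\le F_{j-1}+\frac{2n}{t^{j-1}}
\Big(F_{j-1}+\sum_{i=f+1}^{j-1}t^{j-i}F_i+t^jF_f\Big).
\end{equation}
For $1\le j\le J$, let $\rho_j=n/t^{j-1}$, which exceeds 1. Define $B_0=1$ and
$B_j=8tn^{1/c}\rho_jB_{j-1}$. We prove $F_j\le B_j$ by induction.

Each ratio $B_i/B_{i-1}$ is at least $2t$, so
$\sum_{i=0}^{j-1}t^{j-i}B_i\le2tB_{j-1}$. If $f=0$, this sum also covers the
last summand of (\ref{eq:rec}). If $f=j-c$, then $B_f\le n^{-(c-1)/c}B_{j-1}$,
because each ratio is at least $n^{1/c}$. In both cases,
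\[
\frac{F_j}{B_{j-1}}\le1+2\rho_j(1+2t)+2tn^{1/c}\le8tn^{1/c}\rho_j.
\]
Finally, $B_J$ is the stated bound. \ok

\medskip\noindent
\emph{Proof of the upper bounds in Proposition~\ref{prop:main}.}
Again let $x=\log n$ and $y=\log w$. Choose $c=\lceil y\rceil$ and
$t=\lfloor(w-1)/(2c)\rfloor$, which is at least 2 if $w_0$ is large. Then
$\tau=\log t=y-O(\log y)$, $J=O(L)$ and $J\tau\le x+\tau\le2x$. By
Proposition~\ref{prop:upper} and (\ref{eq:sum}), the logarithm of the cost is at
most
\[
J\Big(3+\frac xc\Big)+2x+\frac x2\Big(\frac x\tau+1\Big)+\frac\tau8
\;\le\;\Big(1+O\Big(\frac{\log y}y\Big)\Big)\frac{x(L+6)}2.
\]
For $5\le w<w_0$, take $c=1$ and $t=2$. This uses five words and has cost
$n^{O(\log n)}$. \ok

\section{Optimization issues}
\label{sec:opt}

\subsection{Carrying all visited terms}

The set $A$ of~\cite{mta} can be written in $n$ bits. The same space can hold
all terms visited so far, and this makes the cost linear. One might hope to keep
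most of the gain with a lossy summary of that set. The next result shows that
even a constant-factor saving has a polynomial price.

\begin{proposition}\label{prop:jump}
$M(n,n)\le n$. On the other hand, there is a constant $\delta>0$ such that
$M(n,b)=\Omega(n^{3/2}/\sqrt{\log n})$ for $b\le\delta n$, even on plain
networks.
\end{proposition}

\pf The upper bound is depth-first search with the visited set in the message,
as in~\cite{sim}. A call adds its own term to the set in its header, and asks in
turn each successor that is not in the current set. Each reply contains the
records of the terms newly visited, from which the caller updates the set. No
term is called twice. The first call, whose header is the empty set, computes
the answer.

For the lower bound, let $n$ be large, and put
\[
m=\lfloor n/2\rfloor,\quad \ell=\lfloor m/100\rfloor,\quad
D=\lfloor\alpha\sqrt{n/\log n}\rfloor,\quad\Delta=100D,
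\]
where $\alpha>0$ is a small constant. Identify $2m$ of the names with the pairs
in $\{1,\dots,m\}\times\{0,1\}$. Draw, uniformly and independently, a string
$\sigma\in\{0,1\}^m$, a sequence of distinct indices $x_0,\dots,x_\ell$, and for
each $p<\ell$ a sequence of distinct indices $y_{p,1},\dots,y_{p,\Delta}$. Set
\[
v_p=(x_p,\,1-\sigma_{x_p}),\qquad d_{p,a}=(y_{p,a},\,\sigma_{y_{p,a}}).
\]
No $v_p$ equals any $d_{p',a}$. For $p<\ell$, the successors of $v_p$ are
$v_{p+1}$ and $d_{p,1},\dots,d_{p,\Delta}$. Other terms have none. The query is
$v_0$, and the interpretation is empty.

We may assume that the expected cost on this random network is at most
$n^2/100$. Let $\mathcal E$ be the event that $v_\ell$ is called and the run has
at most $n^2$ calls. By Lemma~\ref{lem:visit} and Markov's inequality,
$\Pr[\mathcal E]\ge0.32$. Let $f_p$ be the position in the run of the first call
at $v_p$. We claim that
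\begin{equation}\label{eq:phase}
\Pr[\mathcal E\text{ and }f_{p+1}-f_p\le D]\le0.07\qquad(D\le p<\ell).
\end{equation}
This gives an expected cost of at least $(\ell-D)D/4$, as required.

To prove the claim, fix $p$ and all the random strings of the protocol. Let $Z$
consist of:
\begin{itemize}
\item the header and the position of the call at $v_{p-D}$ that is open when
  $v_p$ is first called, or a blank if $v_p$ is not among the first $n^2$ calls;
\item the names $v_{p-D},\dots,v_p$, and all $d_{p',a}$ with $p-D\le p'<p$;
\item the names $d_{p,2},\dots,d_{p,\Delta}$.
\end{itemize}
This takes $b+O(D^2\log n)$ bits, which is at most $10^{-4}m$ for small $\delta$
and $\alpha$.

Given $Z$ and an unordered pair of names $\{u,u'\}$, replay the specified call
at $v_{p-D}$. In the replay, give $v_p$ the successors
$u,u',d_{p,2},\dots,d_{p,\Delta}$, and give no successors to names other than
$v_{p-D},\dots,v_p$. Let $U$ be the set of names in the at most $D$ calls that
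immediately follow the first call at $v_p$. If the first item of $Z$ is blank,
let $U=\emptyset$. We use this with $\{u,u'\}=\{v_{p+1},d_{p,1}\}$.

If the event in (\ref{eq:phase}) occurs, the specified call is still open at
position $f_{p+1}$, since returning to $v_p$ after it has ended takes at least
$D+1$ calls. The replay agrees with the real run up to that position, so
$v_{p+1}\in U$. On the other hand, $U$ depends on $d_{p,1},\dots,d_{p,\Delta}$
only through their set, so $\Pr[d_{p,1}\in U]\le D/\Delta=0.01$. It now suffices
to show that $(Z,v_{p+1},d_{p,1})$ is within total variation distance $0.03$ of
a distribution that is symmetric in its last two coordinates. That gives
$\Pr[v_{p+1}\in U]\le0.01+2\cdot0.03$.

The variable $Z$ is determined by $\sigma$, $x_0,\dots,x_p$, the $y_{p',a}$ with
$p'<p$, and $y_{p,2},\dots,y_{p,\Delta}$. Conditioned on these, the pair
$(x_{p+1},y_{p,1})$ is within distance $(\ell+\Delta)/m\le0.02$ of a uniform
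pair $(i,i')$ of distinct indices. Replace it by such a pair, independent of
$(\sigma,Z)$.

We use two standard facts about the entropy $\mathrm H$, measured in
bits~\cite{ct}. By Han's inequality, the average entropy of two distinct
coordinates of an $m$-tuple is at least $2/m$ times the entropy of the tuple. By
Pinsker's inequality, a distribution on a finite set whose entropy is $\eta$
below the maximum is within distance $\sqrt{\eta/2}$ of uniform. Here
$\mathrm H(\sigma\mid Z)\ge(1-10^{-4})m$, so
$\mathrm H(\sigma_i,\sigma_{i'}\mid Z,i,i')\ge2-2\cdot10^{-4}$. By concavity of
the square root, replacing $\sigma_i$ and $\sigma_{i'}$ in the two names by
fresh uniform bits changes the distribution by at most $0.01$. The distribution
so obtained is symmetric. \ok

\subsection{Caching}

Several caching policies are proposed in~\cite{mta}. Small caches that start
empty do not change the picture.

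\begin{corollary}
Suppose that the calls may also read and write a memory of $S$ bits, common to
the whole network and initially blank. Then the lower bounds above hold with
$b+S$ as the header length.
\end{corollary}

\pf Only one call is active at a time. So the content of the memory can be
passed along in every \ask{} and every \tell{}, which gives a stateless protocol
of the same cost. \ok

\medskip
In a plain network, a cached answer and its location take $O(1)$ words. A
polynomial cost therefore needs either headers of $n^{\Omega(1)}$ bits or room
for $n^{\Omega(1)}$ cache entries.

\subsection{Sparse taxonomies}

The networks of Section~\ref{sec:lower} have terms with many successors, and
some of their relationships follow from others. Neither feature is needed.

\begin{corollary}
Consider plain networks with at most $n'$ terms, in which each term has at most
two successors and no relationship follows from the others. With headers of
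$w\lceil\log n'\rceil$ bits, $5\le w\le n'$, every protocol correct on these
networks has worst-case expected cost $(n')^{\Omega(\log n'/\log w)}$.
\end{corollary}

\pf Let $n=\lfloor\sqrt{n'/3}\rfloor$, and take any plain network with at most
$n$ terms. For a term $v$ with successors $u_1,\dots,u_k$, in order of name,
replace its arcs by a path $v\to c_1\to\dots\to c_k$ and paths
$c_i\to c_i'\to u_i$. The new terms store nothing, and their names are fixed
functions of the names of $v$ and $u_i$.

The new network has at most $n+2n^2\le n'$ terms and the same answers. Each arc
is the only one entering its end or the only one leaving its start, so none is
redundant. A call at $v$ knows the records of the new terms made for $v$, and
can simulate all calls at them. Thus a protocol for the new networks gives one
for all plain networks with at most $n$ terms, at no greater cost, and with
headers of at most $3w\nu$ bits for large $n'$. Apply
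Proposition~\ref{prop:main} if $3w\le n$, and Lemma~\ref{lem:visit} otherwise.
\ok

\subsection{Short replies}

A \tell{} of Section~\ref{sec:upper} may contain many records. To send at most
one, add a name to the header, let the destination return only the record with
that name if it has it, and repeat each trip for all $n$ names. This multiplies
the number of trips in (\ref{eq:rec}) by $n$, and the bound of
Proposition~\ref{prop:upper} by $n^J$. So, with one more header word, the cost
is still $n^{O(\log n/\log w)}$.

\section{Related work}
\label{sec:rw}

The architecture studied here is that of~\cite{mta}. Its sequel~\cite{mtca} adds
a variant in which replies carry query rewritings, and compares five
architectures by simulation. The basic methods of both papers send one \ask{}
for each call of \qe. Returning rules and data to the querying peer, as our
protocol does, goes back at least to Calvanese et al.~\cite{cal}. We know of no
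earlier upper or lower bound that relates header length to the number of
messages for all protocols of Definition~\ref{def:prot}.

The closest lower bounds concern jumping automata on graphs, introduced by Cook
and Rackoff~\cite{cr}; see also Barnes and Edmonds~\cite{be}. For automata that
can read node names, Edmonds, Poon and Achlioptas~\cite{epa} prove that directed
connectivity in space $S\le n^{1-\Omega(1)}$ takes time
$2^{\Omega(\log^2(n/S))}$. The idea of a recursive graph, in which parts already
seen cannot cheaply be told from new ones, comes from this line of work. Its
results do not apply here, because they bound the memory of the computation,
whereas each of our open calls may store the entire network. The answers differ
as well. For fixed $\beta<1$, space $n^\beta$ leaves the time of an automaton
superpolynomial, while headers of $n^\beta$ bits allow polynomial cost for every
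$\beta>0$.

Making a success probability so small that it survives a union bound over all
memory contents is the method of Borodin and Cook~\cite{bc}. We apply it to
headers, at every level of the recursion. The entropy step in
Proposition~\ref{prop:jump} is the usual argument for the index problem of
one-way communication, for which see~\cite{knr}. Our protocol combines
recomputation in the manner of Savitch~\cite{sav} with the use of small
breadth-first layers by Barnes, Buss, Ruzzo and Schieber~\cite{bbrs}. What it
adds is the routing, since a call cannot inspect a distant term without
travelling to it.

Other stateless models include stateless computation~\cite{dol} and amnesiac
flooding~\cite{aus}. There a node reacts only to the messages that are currently
arriving, and the main questions are stabilization and termination. These models
have nothing corresponding to the memory of an open call.

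\section{Conclusions}
\label{sec:conc}

The exponential cost of stateless \ask/\tell{} evaluation can be reduced to
quasi-polynomial with five-word headers, provided that peers disclose their
relationships in replies. It cannot be made polynomial with headers of
$n^{o(1)}$ bits, whatever the replies contain. The obstacle is present without
cycles and without conjunctions. It arises because what a call has learned can
reach the calls below it only through a header.

Each rule of the architecture is needed for the lower bound. A persistent bit
per term allows one \ask{} per arc. Follow-up messages to an open call allow a
long header to be sent in pieces. Direct addressing allows the querying peer to
fetch each record itself.

Three questions remain open: the leading constant in the exponent for a fixed
number of words, the exact degree of the polynomial for headers of $n^\beta$
bits, and whether the exponent $3/2$ in Proposition~\ref{prop:jump} is the right
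one.

\end{document}
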